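# Extended Bows Characterize Generic Identifiability of Causal Effects in Semi-Markovian Graphs with Bit-Vector Confounders and Large Observed State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which causal effects are identifiable for almost every model when the states of the hidden variables are known. The answer is governed by a graphical structure that we call an *extended bow*, which can be detected in polynomial time. Assume that the hidden variables are roots and that their cardinalities are powers of one integer, as with bit vectors. We show that an effect with no extended bow is a rational function of the observational distribution once the observed variables have sufficiently many states. The treatments and outcomes are arbitrary, and the graph may contain hedges and bows. Conversely, in a semi-Markovian graph, an effect with an extended bow is unidentifiable for almost every model, for suitable hidden cardinalities of the same form and suitable, arbitrarily large, observed cardinalities. The criterion is therefore complete for semi-Markovian graphs when identifiability is required for all such cardinalities. The threshold on observed cardinalities is not explicit.

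## 1 Introduction

Suppose we want to know how likely a patient is to recover under a prescribed dose, but we only have records of the doses that doctors chose. The quantity of interest is a causal effect $\Pr_{\mathbf x}(\mathbf y)$. It is identifiable if the causal graph and the observational distribution $\Pr(\mathbf V)$ determine it. When hidden variables are unrestricted, this fails exactly when the graph contains a hedge (Shpitser and Pearl 2006; Huang and Valtorta 2006).

Chen and Darwiche (2024) study identifiability under additional constraints on the models. Their method, based on Arithmetic Circuits (ACs), takes the states of all variables as known and allows $\Pr(\mathbf V)$ to be fixed. They give one graph in which a classically unidentifiable effect becomes identifiable under some fixed positive distribution, and another in which it never does. Their completeness theorem covers only the classical case. This leaves open which hedges still matter when the hidden states are known and the distribution comes from a typical model.

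Some hedges are known not to matter. Kuroki and Pearl (2014) and Miao, Geng, and Tchetgen Tchetgen (2018) identify effects from proxies of a confounder. Shpitser, Wood-Doughty, and Tchetgen Tchetgen (2023) combine proxies with the ID algorithm. Mixture methods give further sufficient conditions (Gordon et al. 2023; Saha, Bates, and Shah 2026), as do state constraints combined with context-specific independence (Chen and Darwiche 2025). Allman et al. (2015) classify small binary networks with one hidden variable and ask for general graphical rules. For linear models, Brito and Pearl (2002) proved generic identifiability in bow-free graphs. None of these works gives a necessary and sufficient condition for an arbitrary effect in a discrete model with many confounders.

We give such a condition for semi-Markovian graphs. It characterizes the effects that are identifiable for almost every model, however many bits each hidden variable has, provided the observed variables have sufficiently many states. The condition remains sufficient when hidden roots have any number of children. There is no restriction on the treatments or on how they are placed in the graph.

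The main difficulty is that the parameters themselves are not identifiable. A change in one table can be compensated by changes in many others, and a variable that would serve as a proxy for one table may be a parent in another. We show that the effect is invariant under all such changes without classifying them. The proof borrows three ideas:

- gauge transformations of tensor networks (Molnar et al. 2018; Miller, Roeder, and Bradley 2021);
- the max-flow argument of Cui et al. (2016);
- the representation of exchangeable arrays (Hoover 1979; Aldous 1981), which we use in an algebraic form.

Section 2 fixes notation and Section 3 states the criterion. Section 4 presents the results behind its soundness. Section 5 gives examples and Section 6 concludes. The proofs are in the Appendix.

## 2 Technical Preliminaries

A causal graph $G$ is a DAG over observed variables $\mathbf V$ and hidden variables $\mathbf U$. Every variable has finitely many states, and at least two. **All hidden variables are roots.** We write $V\leftrightarrow W$ when $V$ and $W$ share a hidden parent, and call a path of such edges *bidirected*. The graph is *semi-Markovian* if each hidden variable has exactly two children. A *bow* is a pair with both $V\to W$ and $V\leftrightarrow W$.

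A model assigns a conditional probability table (CPT) to each variable, with entries $\theta_{v|\mathbf p}$. Once the cardinalities are fixed, the models form a product of simplices. "Almost every" refers to Lebesgue measure on this product.

Fix a topological order. For $T\subseteq\mathbf V$, the *c-factor* $Q[T]$ is the product of the CPTs of $T\cup\mathbf U$, summed over $\mathbf U$. A *c-component* of $T$ is a connected component of $T$ under bidirected edges. Given disjoint treatments $\mathbf X$ and outcomes $\mathbf Y$, let $\mathbf D$ consist of $\mathbf Y$ and its observed ancestors in the graph with $\mathbf X$ deleted. We use three standard facts (Tian and Pearl 2003):

- **(F1)** $\Pr(\mathbf V)=Q[\mathbf V]$ and $\Pr_{\mathbf x}(\mathbf y)=\sum_{\mathbf D\setminus\mathbf Y}Q[\mathbf D]$.
- **(F2)** If $V\in T$ has no child in $T$, then $Q[T\setminus V]=\sum_V Q[T]$.
- **(F3)** If $C$ is a c-component of $T$, then $Q[C]$ is a rational function of $Q[T]$.

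**Definition 1** (Chen and Darwiche 2024). Fix all cardinalities. An effect is *identifiable under* $\Pr^\star(\mathbf V)$ if it has the same value in all models that induce $\Pr^\star(\mathbf V)$.

**Definition 2.** An effect is *generically identifiable* if, for almost every model, it is identifiable under the distribution induced by that model. It is *generically unidentifiable* if, for almost every model, it is not.

Only the model that generates the distribution is assumed to be typical. The competing models are arbitrary models with the given cardinalities.

## 3 Extended Bows

The *family* $\mathrm{fa}(V)$ of an observed variable consists of $V$ and its observed parents. Write $V\preceq W$ if $\mathrm{fa}(V)\subseteq\mathrm{fa}(W)$. This is a partial order, and $V\prec W$ implies $V\to W$.

**Definition 3.** An *extended bow* for $\Pr_{\mathbf x}(\mathbf y)$ is an edge $X\to W$, with $X\in\mathbf X$ and $W\in\mathbf D$, together with a bidirected path from $X$ to $W$ such that either

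1. $V\preceq W$ for every node $V$ on the path, or
2. $V\preceq X$ for every node $V\ne W$ on the path.

An ordinary bow from $\mathbf X$ to $\mathbf D$ is an extended bow of type 2. To detect extended bows, it suffices to run two connectivity searches for each edge from $\mathbf X$ to $\mathbf D$.

**Theorem 1** (Soundness). *Suppose $\Pr_{\mathbf x}(\mathbf y)$ has no extended bow. Fix hidden cardinalities that are all powers of one integer $q\ge2$. There is an $N$ such that, whenever every observed variable has at least $N$ states, there are polynomials $g,h$ with*
$$h(\Pr(\mathbf V))\cdot{\Pr}_{\mathbf x}(\mathbf y)=g(\Pr(\mathbf V))$$
*in every model, and $h(\Pr(\mathbf V))\ne0$ in almost every model. In particular, the effect is generically identifiable.*

*The hidden cardinalities may be arbitrary if there is no pair $V\leftrightarrow X$ with $X\in\mathbf X$ and $V\prec X$.*

**Theorem 2** (Completeness). *Suppose $G$ is semi-Markovian and $\Pr_{\mathbf x}(\mathbf y)$ has an extended bow. For every $q\ge2$ there are hidden cardinalities, all powers of $q$, such that the effect is generically unidentifiable*

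- *for all observed cardinalities, if the extended bow has type 1;*
- *whenever its treatment $X$ has more states than parent instantiations (hidden parents included), if it has type 2.*

**Corollary 1.** *For a semi-Markovian graph and any $q\ge2$, the following are equivalent.*

1. *The effect has no extended bow.*
2. *For all hidden cardinalities that are powers of $q$, the effect is generically identifiable for all sufficiently large observed cardinalities.*

In the terms of Chen and Darwiche, $g/h$ is a projection for the root of every AC that computes the effect, under the constraint $h\ne0$. Their c-component method finds an invariant-cut only when there is no hedge. Theorem 1 supplies one, for almost every model, in many graphs with hedges.

## 4 Removing a Treatment from a C-Factor

By (F1), it suffices to pass from $Q[\mathbf V]$ to $Q[\mathbf D]$ by removing one variable at a time. Tian and Pearl (2002) showed that a variable can be removed if no bidirected path joins it to a child. We show that, generically, only the two kinds of path in Definition 3 need to be excluded.

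### 4.1 Networks and Matched Pairs

Once $\mathbf V$ is instantiated, each CPT becomes a factor over hidden variables. We study such factors abstractly.

A *network* is a finite, totally ordered set $T$ of nodes. Each node has a finite set of *indices*, and each index takes finitely many values, at least two. Nodes are *adjacent* if they share an index. We write $\partial A$ for the nodes outside $A$ that are adjacent to $A$. A *prefix* is an initial segment of $T$, viewed as a network.

Let $\phi_i$ be a factor over the indices of node $i$. For $A\subseteq T$, let $\Phi_A$ be $\prod_{i\in A}\phi_i$, summed over the indices not shared with $T\setminus A$. We write $\Phi^P_A$ when this is computed within a prefix $P$. A dot denotes the inner product of factors, so $\Phi_T=\Phi_A\cdot\Phi_{T\setminus A}$.

The factors $\phi$ are *generic* if their entries are algebraically independent over a base field $\Bbbk$. Base fields are algebraically closed of characteristic zero. Let $\mathbb F(S)$ be the algebraic closure of the field generated over $\Bbbk$ by the entries of $\phi_i$, $i\in S$. For a second collection of factors $\psi$, define $\Psi_A$ and $\mathbb F'(S)$ in the same way.

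Let $\preceq$ be a partial order contained in the total order, and put ${\downarrow}j=\{i:i\preceq j\}$.

**Definition 4.** The *block* $K_j$ is the connected component of $j$ in ${\downarrow}j$. A node $m$ is a *head* if $m\notin K_j$ for all $j\succ m$.

**Definition 5.** Two generic collections $\phi,\psi$, with entries in a common field, are *adapted* if $\mathbb F({\downarrow}j)=\mathbb F'({\downarrow}j)$ for every $j$. They are *matched* if, in addition, $\Phi^P_C=\Psi^P_C$ for every prefix $P$ and every connected component $C$ of $P$.

A matched pair represents two models that agree on the observed data, where each factor of one depends only on the factors below it in the other.

### 4.2 Invariance of Matched Pairs

The factors $\psi_j$ above a head $m$ may each depend on $\phi_m$. Our main technical result is that this dependence cancels when their blocks are multiplied together.

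**Proposition 1.** *Let $\phi,\psi$ be matched and let $m$ be a head. Put $K=\bigcup_{j\succ m}K_j$ and $E=\mathbb F({\downarrow}m\setminus m)$.*

*(a) For every component $C$ of $T$, the entries of $\Psi_{K\cap C}$ lie in $\mathbb F(T\setminus m)$.*

*(b) The entries of $\Phi_{K_m}$ and those of $\Psi_{K_m}$ span the same vector space over $E$.*

If $K_m$ met $K_j$ for some $j\succ m$, then $m\in K_j$. Hence $K_m$ and $K$ are disjoint, and (a) implies that
$$\Psi_{T\setminus K_m}\text{ has entries in }\mathbb F(T\setminus m).\tag{1}$$

The next result will let us compare two states of a treatment.

**Proposition 2.** *Let $m$ be a head. Let $O\subseteq T\setminus m$ be closed downward under $\preceq$ and contain $\partial K_m$ and all nodes before $m$. Assume that the index cardinalities are powers of one integer, or that $K_m=\{m\}$. If $(\phi,\psi^1)$ and $(\phi,\psi^2)$ are matched and $\psi^1_i=\psi^2_i$ for all $i\in O$, then $\Psi^1_{K_m}=\Psi^2_{K_m}$.*

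### 4.3 From Matched Pairs to Models

A set $T\subseteq\mathbf V$ is a network whose indices are the hidden parents, with the topological order and the partial order of Section 3. If identification fails for arbitrarily large observed state spaces, we can extract matched pairs that contradict the two propositions. This gives the removal step.

**Proposition 3.** *Fix the hidden cardinalities. Let $X$ be a head of $T\subseteq\mathbf V$ such that no child of $X$ in $T$ is adjacent to $K_X$. Assume that the hidden cardinalities are powers of one integer, or that $K_X=\{X\}$. For all sufficiently large observed cardinalities, $Q[T\setminus X]$ is a rational function of $Q[T]$.*

## 5 Hedges With and Without Extended Bows: Examples

Each graph below has a hedge for $\Pr_x(y)$.

| Directed edges | Bidirected edges | Extended bow |
|---|---|---|
| $X\to Y$ | $X\leftrightarrow Y$ | both types |
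| $X\to Y,\ Z\to Y$ | $X\leftrightarrow Z\leftrightarrow Y$ | type 1 |
| $Z\to X\to Y$ | $X\leftrightarrow Z\leftrightarrow Y$ | type 2 |
| $X\to Y,\ I\to Z\to Y$ | $X\leftrightarrow Z\leftrightarrow Y$ | none |
| $X\to Z\to Y$ | $X\leftrightarrow Y\leftrightarrow Z$ | none |
| $X\to C\to Y,\ A\to Y,\ B\to Y$ | $X\leftrightarrow A\leftrightarrow B\leftrightarrow C$ | none |

The first and last rows are the graphs in Propositions 2 and 1 of Chen and Darwiche (2024). The fourth and fifth rows contain a bow that does not obstruct the effect.

In the last graph, Chen and Darwiche identify the effect under two context-specific independences. These are not needed when $A$, $B$ and their common hidden parent $U$ are binary. Define matrices indexed by $(a,b)$:
$$M=\Pr(a,b),\qquad M_x=\Pr(a,b\mid x),\qquad M_{x,c}=\Pr(a,b,c\mid x).$$
They factor through $U$ as $M=LR$, $M_x=L_xR$ and $M_{x,c}=L_xR_{x,c}$. Here $L=\Pr(a,u)$, $L_x=\Pr(a,u\mid x)$, $R=\Pr(b\mid u)$ and $R_{x,c}=\Pr(b,c\mid u,x)$. Since $\Pr_x(a,b,c)=[LR_{x,c}]_{ab}$, we get
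$${\Pr}_x(y)=\sum_{a,b,c}\Pr(y\mid a,b,c)\,\big[MM_x^{-1}M_{x,c}\big]_{ab}$$
for every positive distribution in which $A$ and $B$ are dependent given $x$. This is a proxy formula of the kind found by Miao, Geng, and Tchetgen Tchetgen (2018). It shows that small observed state spaces can suffice.

## 6 Conclusion

Extended bows take the place of hedges in semi-Markovian graphs when we ask for generic identifiability across all common-base hidden cardinalities and all sufficiently large observed cardinalities. Their absence is also sufficient for hidden roots with more than two children. In that setting it is not necessary, as the graph of Kuroki and Pearl (2014) shows.

Three questions remain. We have no explicit bound on $N$. We do not know whether the common base, which is used only in the proof of Proposition 2, can always be dropped. Finally, an effect with an extended bow may still be generically identifiable for particular cardinalities, and we do not classify these.

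## Appendix A. Variations of Generic Networks

We use two standard algebraic facts. First, partial derivatives with respect to a transcendence basis extend uniquely to the algebraic closure. An element is algebraic over a subset of the basis exactly when its derivatives with respect to the other basis elements vanish. In particular, $\mathbb F(S)\cap\mathbb F(S')=\mathbb F(S\cap S')$. Second, the Puiseux series over an algebraically closed field of characteristic zero form an algebraically closed field.

**Lemma 1.** *For generic $\phi$ and $A\subseteq T$, the entries of $\Phi_{T\setminus A}$ are linearly independent over $\mathbb F(T\setminus\partial A)$.*

*Proof.* A linear relation is a polynomial identity in the factors of $\partial A$. For $n\in\partial A$, substitute $\phi_n=\prod_U w_{n,U}$, where $U$ ranges over the indices of $n$ and $w_{n,U}$ is a vector of new indeterminates indexed by the values of $U$. The entries of $\Phi_{T\setminus A}$ become distinct monomials, all multiplied by the same nonzero polynomial. ∎

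A *system of views* is a finite collection $(S_\alpha,h_\alpha)_{\alpha\in B}$ with $h_\alpha\in S_\alpha\subseteq T$ and $h_\alpha\notin S_\beta$ for $\beta\ne\alpha$. Let $K_\alpha$ be the component of $h_\alpha$ in $S_\alpha$, and let $K_B=\bigcup_\alpha K_\alpha$. Note that $S_\alpha\cap\partial K_\alpha=\emptyset$.

A *variation* is a sum $D=\sum_\alpha D_\alpha$. Each $D_\alpha$ is obtained from $\Phi_{K_B}$ by replacing its subexpression $\Phi_{K_\alpha}$ with any factor over the same indices whose entries lie in $\mathbb F(S_\alpha)$.

**Lemma 2.** *Let $\phi$ be generic and let $D$ be a variation.*

*(i) If $D\cdot\Phi_{T\setminus K_B}=0$, then $D=0$.*

*(ii) Let $m\notin K_B$ lie in every view, and suppose no view contains the component of $m$ in $T$. Let $z$ be an entry of $\phi_m$, and let $E_z$ be the algebraic closure of the field generated over $\Bbbk$ by all other entries of $\phi$. If $D\cdot\Phi_{T\setminus K_B}\in E_z+zE_z$, then $D$ has entries in $E_z$.*

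*Proof.* We use induction on $|B|$, for all networks and base fields at once. Both claims are trivial when $B$ is empty.

**Claim (i) follows from (ii) for smaller systems.** Take $m\in\partial K_B$, adjacent to some $K_\beta$. The set $B_m=\{\alpha:m\in S_\alpha\}$ omits $\beta$. No view in $B_m$ contains the component of $m$, since that component contains $h_\beta$.

For $\alpha\notin B_m$, the factor $D_\alpha$ does not depend on $\phi_m$, so $D_\alpha\cdot\Phi_{T\setminus K_B}$ is linear in $\phi_m$. The remaining terms therefore also have a sum that is linear in $\phi_m$. By (ii) for $B_m$, the factor $\sum_{\alpha\in B_m}D_\alpha$ does not depend on any entry of $\phi_m$.

This holds for every $m\in\partial K_B$. Thus $D$ has entries in $\mathbb F(T\setminus\partial K_B)$, and Lemma 1 gives $D=0$.

**Claim (ii) follows from (i) for systems of size at most $|B|$.** Consider any embedding of $\mathbb F(T)$ into the Puiseux series in $\varepsilon$ over $E_z$ that fixes $E_z$ and sends $z$ to $\rho+\varepsilon$, where $\rho\in E_z$. We also allow $\rho=\infty$, meaning $z\mapsto1/\varepsilon$. We will show that $D$ never has a negative power of $\varepsilon$. The minimal polynomials of its entries over $E_z(z)$ then have coefficients without poles. These coefficients lie in $E_z$, which proves (ii).

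*Step 1: the leading coefficient of a pole.* Put
$$B_\rho=\{\alpha:\rho\in\mathbb F(S_\alpha)\},\qquad B_\infty=B.$$
If $\alpha\in B_\rho$, elements of $\mathbb F(S_\alpha)$ expand with coefficients in $\mathbb F(S_\alpha)\cap E_z$. If $\alpha\notin B_\rho$, no nonzero polynomial in the factors of $S_\alpha$ vanishes at $z=\rho$. In that case all nonzero elements of $\mathbb F(S_\alpha)$ have order zero.

Suppose $D$ has negative order. Its leading coefficient then comes from a nonzero variation $\widetilde D$ for the system $B_\rho$. Write $\widetilde K=K_{B_\rho}$. Since $D\cdot\Phi_{T\setminus K_B}$ is affine in $z$, comparing leading terms gives
$$\widetilde D\cdot\Phi_{T\setminus\widetilde K}\big|_{z=\rho}=0.\tag{2}$$
Here evaluation at $\infty$ means taking the coefficient of $z$.

Put $S=\bigcap_{\alpha\in B_\rho}S_\alpha$. Then $m\in S\setminus\widetilde K$, and $\rho\in\mathbb F(S)\cup\{\infty\}$. No node of $S\setminus\widetilde K$ is adjacent to $\widetilde K$.

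*Step 2: the factor $\Sigma=\Phi_{S\setminus\widetilde K}|_{z=\rho}$ is nonzero.* Write $\Phi_{S\setminus\widetilde K}=\Sigma_0+z\Sigma_1$. It suffices to show that $\Sigma_0$ and $\Sigma_1$ are linearly independent, which we may check after specializing the other entries.

Take a shortest path from $m$ to a node outside $S$, and choose a shared index for each step. All nodes of the path but the last lie in $S\setminus\widetilde K$. Relabel values so that $z$ is the entry at the assignment $\mathbf u_1$ giving every index the value 1. Let $\mathbf u_2$ give the chosen indices the value 2 and all others the value 1.

Keep $z$. Set every other entry of a factor in $S\setminus\widetilde K$ to 1 if it is compatible with $\mathbf u_1$ or $\mathbf u_2$, and to 0 otherwise. Only these two assignments contribute to $\Phi_{S\setminus\widetilde K}$. They differ on the last chosen index, which is not summed out. So $\Sigma_0$ and $\Sigma_1$ become distinct basis vectors.

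*Step 3: reduction to a generic network.* For each $n\notin S\cup\widetilde K$, substitute
$$\phi_n\mapsto\prod_U w_{n,U}+t\,\phi_n,$$
with new vectors $w_{n,U}$ as in Lemma 1. Extend this substitution to an embedding of $E_z$ into Puiseux series in $t$ that fixes $\mathbb F(S\cup\widetilde K)\cap E_z$. Let $\widehat D\ne0$ be the leading coefficient of the image of $\widetilde D$.

At $t=0$, the second factor in (2) is a scalar times the product of those $w_{n,U}$ for which $U$ is an index of $\widetilde K$. The scalar is nonzero because $\Sigma\ne0$. Hence
$$\widehat D\cdot\prod w_{n,U}=0.\tag{3}$$

Form a network from $\widetilde K$ and one new node for each vector $w_{n,U}$ in (3). Adjoin to the base field the other new vectors and all old entries outside $\widetilde K$ except $z$. The resulting network is generic.

For $\alpha\in B_\rho$, let the new view consist of $S_\alpha\cap\widetilde K$ and the new nodes $(n,U)$ with $n\in S_\alpha$. The component of $h_\alpha$ in this view is still $K_\alpha$. The coefficients of an element of $\mathbb F(S_\alpha)\cap E_z$ are algebraic over the new base field and the factors in this view. Thus $\widehat D$ is a nonzero variation, and (3) contradicts (i). ∎

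## Appendix B. Proofs

### Proof of Proposition 1

We use induction on $|T|$. Let $l$ be the last node and let $P=T\setminus l$. Blocks are unchanged on passing to a prefix, and heads remain heads. Adaptedness gives $\mathbb F(P)=\mathbb F'(P)$.

**Part (b).** By symmetry, it suffices to show that the entries of $\Psi_{K_m}$ lie in the $E$-span of those of $\Phi_{K_m}$.

We use the following observation. Suppose $Y$ has entries in $\mathbb F({\downarrow}m)$, and $R$ has $E$-linearly independent entries in $\mathbb F(T\setminus m)$. Suppose also that $Y\cdot R$ is a linear combination of entries of $\Phi_{K_m}$ with coefficients in $\mathbb F(T\setminus m)$. Then each entry of $Y$ is such a combination with coefficients in $E$. Indeed, the two fields are linearly disjoint over $E$, so we may apply $E$-linear functionals on $\mathbb F(T\setminus m)$ that are dual to the entries of $R$.

If $l=m$, apply the observation to $\Psi_{K_m}\cdot\Psi_{T\setminus K_m}=\Phi_T$, using Lemma 1. If $l\ne m$ is not adjacent to $K_m$, the claim is the same as in $P$.

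Otherwise $l\not\succ m$, since $m$ is a head. Differentiate
$$\Psi_P\cdot\Psi_{\{l\}}=\Phi_P\cdot\Phi_{\{l\}}\tag{4}$$
with respect to the entries of $\psi_l$, in the coordinates $\psi$. This expresses the entries of $\Psi_P$ as combinations of those of $\Phi_P$, with coefficients in $\mathbb F({\downarrow}l)\subseteq\mathbb F(T\setminus m)$.

Call an index of $\Psi_{K_m}$ *new* if $l$ is the only node outside $K_m$ that has it, and *old* otherwise. Fix the values of the new indices in $\Psi_P$ and sum out its other indices. The result is $Y\cdot\Psi^P_{P\setminus K_m}$, where $Y$ is the corresponding slice of $\Psi_{K_m}$. The observation applies, by Lemma 1 and by (1) for $P$. This proves (b) for every head of $T$.

**Part (a), assuming that every head above $m$ is maximal.** The pairs $({\downarrow}h,h)$, for heads $h\succ m$, form a system of views. The union of their blocks is $K$, because the block of a node that is not a head is contained in the block of a larger node. To apply Lemma 2 within a component $C$, we use the factors $\psi$, the base field $\mathbb F'(T\setminus C)$, and the views ${\downarrow}h\cap C$ with $h\in C$.

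Let $\delta$ be a derivation that preserves every $\mathbb F({\downarrow}j)$. In the coordinates $\psi$, write $\delta=\delta_m+\delta_++\delta_0$. The three parts differentiate $\psi_m$, the factors above $m$, and the remaining factors. Then $\delta_+\Psi_{K\cap C}$ is a variation, and the coefficients of $\delta_0$ do not depend on $\psi_m$.

Let $\xi$ be the derivative with respect to an entry of $\phi_m$, in the coordinates $\phi$. We must show that $\xi\Psi_{K\cap C}=0$. Put $f=\Phi_C=\Psi_C$. Since $\xi_0=0$ and $m\notin K$, Lemma 2(i) reduces the task to showing that
$$\Delta:=\xi_+f=0.$$
If $m\notin C$, then $\Delta=\xi f=0$. If $l=m$, then $K$ is empty. If $l\notin C$, induction applies. So assume that $m$ and $l$ are distinct nodes of $C$. Let $N$ be the gradient of $f$ with respect to $\psi_m$. Then
$$f=\psi_m\cdot N,\qquad \Delta=\xi f-(\xi\psi_m)\cdot N.$$

*Step 1: $\Delta$ is linear in $\Phi_{\{l\}}$ and vanishes at the constant factor $\mathbf 1$.* The last node $l$ is a head. By (b), the entries of $\Psi_{K_l}$ are linear forms in $\Phi_{\{l\}}$ with coefficients in $\mathbb F({\downarrow}l\setminus l)$. Since $m\notin K_l$, both $N$ and $\Delta$ are linear in $\Phi_{\{l\}}$ with coefficients in $\mathbb F(P)$. Write $N(\tau)$ and $\Delta(\tau)$ for their values at a factor $\tau$.

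Let $f^-$ be $f$ evaluated at $\Phi_{\{l\}}=\mathbf 1$. Because the pair is matched on $P$, we also obtain $f^-$ by replacing $\Psi_{\{l\}}$ with $\mathbf 1$ in $\Psi_C$. Neither operation affects $\Psi_{C\setminus K_l}$, so by Lemma 1 they give the same result on $\Psi_{K_l}$. Hence $N(\mathbf 1)$ is the gradient of $f^-$ with respect to $\psi_m$. It follows that $\Delta(\mathbf 1)=\xi_+f^-$, which is zero by (a) for $P$.

*Step 2: $\Delta$ respects gauge transformations.* Choose an index $U$ shared by $l$ and another node $i$, and a value $u$. Let $\lambda_u$ be the indicator of $U=u$. Define a derivation $\gamma$ by
$$\gamma\phi_i=\lambda_u\phi_i,\qquad\gamma\phi_l=-\lambda_u\phi_l,\qquad\gamma\phi_j=0\quad(j\ne i,l).$$
It preserves every $\mathbb F(S)$ and satisfies $\gamma f=0$. Also $[\gamma,\xi]=\kappa\xi$ for some $\kappa\in\{0,-1\}$. We claim that $\gamma\Delta=\kappa\Delta$.

The factor $\gamma\Phi_{K_m}$ is either zero or $\lambda_u\Phi_{K_m}$. So $\gamma$ preserves the vector space in (b), and $\gamma\Psi_{K_m}$ is linear in $\psi_m$ over $E$. The same is true of $\gamma_m\Psi_{K_m}=\gamma\Psi_{K_m}-\gamma_0\Psi_{K_m}$. Therefore
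$$\gamma_+f=-\gamma_mf-\gamma_0f$$
is linear in $\psi_m$. No view contains $C$, since $m$ is a head. By Lemma 2(ii), $\gamma_+\Psi_{K\cap C}$ does not depend on $\psi_m$, and hence neither does $\gamma N$.

Now apply $\xi_m$ to the identity $(\gamma\psi_m)\cdot N+\psi_m\cdot\gamma N=0$. Since $\xi_m=\xi$ on $\mathbb F({\downarrow}m)$, we get
$$(\xi\gamma\psi_m)\cdot N+(\xi\psi_m)\cdot\gamma N=0.$$
Consequently,
$$\gamma\Delta=\gamma\xi f-(\gamma\xi\psi_m)\cdot N-(\xi\psi_m)\cdot\gamma N=[\gamma,\xi]f-([\gamma,\xi]\psi_m)\cdot N=\kappa\Delta.$$

*Step 3: $\Delta=0$.* For a factor $\tau$ with entries in $\Bbbk$, Step 2 gives
$$\Delta(\lambda_u\tau)=\gamma(\Delta(\tau))-\kappa\Delta(\tau).$$
So the factors $\tau$ with $\Delta(\tau)=0$ are closed under multiplication by indicators. By Step 1 they include $\mathbf 1$. They therefore include a basis, and $\Delta=0$.

**Part (a) in general.** We use a second induction, on the number of comparable pairs. Suppose some head above $m$ is not maximal. Let $h$ be maximal among such heads. The case just proved applies to $h$. Together with the first induction, it gives (a) for $h$ in every prefix containing $h$.

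Let $\sigma$ be a field embedding that fixes $\mathbb F(T\setminus h)$ and sends the entries of $\phi_h$ to new indeterminates. Adjoin these to the base field. Put
$$\widetilde\psi_j=\sigma\psi_j\quad(j\succ h),\qquad\widetilde\psi_j=\psi_j\quad\text{otherwise},$$
and delete all relations $h\prec j$ from the partial order. No block changes, since $h$ is a head.

The pair $\phi,\widetilde\psi$ is adapted to the new order. For $j\succ h$, this follows by applying $\sigma$ to $\mathbb F({\downarrow}j)=\mathbb F'({\downarrow}j)$ and noting that $\sigma\psi_h$ is algebraic over the new base field and the factors strictly below $h$.

Take any component of any prefix, and let $A$ be the union of the blocks $K_j$ of its nodes $j\succ h$. In that prefix, $\widetilde\Psi_A=\sigma\Psi_A=\Psi_A$, by (a) for $h$. The other factors of the component are unchanged. Hence the new pair is matched. Moreover $\widetilde\Psi_{K\cap C}=\Psi_{K\cap C}$, because $K$ contains the block of every node above $h$. The second induction now gives (a) for $m$. ∎

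### Proof of Proposition 2

We use induction on $|T|$. Let $l$ be the last node and let $P=T\setminus l$. If $l=m$, the factors outside $K_m$ agree, and the claim follows from $\Psi^1_T=\Psi^2_T$ and Lemma 1. If $l\ne m$ is not adjacent to $K_m$, the claim is the same as in $P$.

Otherwise ${\downarrow}l\subseteq O$. The derivatives with respect to $\psi^1_l$ and $\psi^2_l$ then agree on $\mathbb F({\downarrow}l)$. Differentiating (4) for both pairs gives $\Psi^1_P=\Psi^2_P$.

Define old and new indices as in the previous proof. A *weight* is a product $\tau=\prod_U\tau_U$ over the new indices, where each $\tau_U$ is a vector with nonzero entries in $\Bbbk$. For a factor $a$ over the indices of $m$, let $\Theta_\tau a$ be the product of $a$, $\tau$ and the common factors $\psi_i$ for $i\in K_m\setminus m$, summed over all but the old indices. This is a linear map with coefficients in $E=\mathbb F({\downarrow}m\setminus m)$.

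For $c=1,2$, put $a^c=\psi^c_m$, and let $R^c$ be $\Psi^P_{P\setminus K_m}$ computed from $\psi^c$. The equality $\Psi^1_P=\Psi^2_P$ gives
$$\Theta_\tau a^1\cdot R^1=\Theta_\tau a^2\cdot R^2\quad\text{for every weight }\tau.\tag{5}$$

*Claim: if $\tau$ and $\tau'$ differ on one index, then $\Theta_\tau$ and $\Theta_{\tau'}$ have the same kernel or the same image.*

If $K_m=\{m\}$, both maps are onto. Otherwise all cardinalities are powers of some $q$, and we adapt the argument of Cui et al. (2016, Theorem 3.8). Link two indices if they share a node of $K_m\setminus m$. Among the sets of indices that meet every path from an index of $m$ to an old index, choose a set $Z$ with the fewest joint values, say $q^r$. Summing out the indices on the side of $m$ first gives a factorization $\Theta_\tau=\Theta''\Theta'$ through the $q^r$-dimensional space of factors over $Z$. Each $\tau_U$ occurs in only one of $\Theta'$ and $\Theta''$.

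We show that $\Theta_\tau$ has rank $q^r$. Weights can be absorbed by invertible rescalings of the factors, so take $\tau=\mathbf 1$. Split each index into $q$-ary digits. The digits of one index are interchangeable, so a minimal separating set of digits consists of whole indices. Menger's theorem then gives $r$ disjoint paths from digits of $m$ to old digits. Specialize the factors so that they only enforce equality of consecutive digits along these paths. The resulting map is injective on functions of the $r$ starting digits. So the generic rank is at least $q^r$.

Thus $\Theta'$ is onto and $\Theta''$ is injective, for every weight. Changing one $\tau_U$ preserves $\Theta'$, and hence the kernel, or preserves $\Theta''$, and hence the image. This proves the claim.

By induction, $\Theta_\tau a^1=\Theta_\tau a^2$ for $\tau=\mathbf 1$. We show that this equality passes from $\tau$ to any $\tau'$ that differs on one index. This is immediate if the kernels agree.

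Suppose the images agree. By (5), $\Theta_\tau a^1\cdot(R^1-R^2)=0$. By (1), $R^1$ and $R^2$ have entries in $\mathbb F(T\setminus m)$, over which the entries of $a^1$ are algebraically independent. So $R^1-R^2$ is orthogonal to the common image. Applying (5) to $\tau'$ now gives $\Theta_{\tau'}(a^1-a^2)\cdot R^1=0$, and Lemma 1 gives $\Theta_{\tau'}a^1=\Theta_{\tau'}a^2$.

The equality therefore holds for all weights. Weights span the factors over the new indices, so $\Psi^1_{K_m}=\Psi^2_{K_m}$. ∎

### Proof of Proposition 3

We first show how to extract an adapted pair from large tables.

**Lemma 3.** *Let $F_i$ be distinct nonempty subsets of a finite set $I$, and put $i\preceq j$ when $F_i\subseteq F_j$. Let $\mathcal E$ be a finite system of polynomial equations and inequations over $\mathbb Q$ in the entries of factors $\phi_i,\psi_i$, where $\phi_i$ and $\psi_i$ have the same size. Suppose that for every $n$ there are arrays $\phi_i(v)$ and $\psi_i(v)$, $v\in[n]^I$, over a field of characteristic zero, such that:*

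- *$\phi_i(v)$ and $\psi_i(v)$ are indexed only by the coordinates of $v$ in $F_i$;*
- *the entries of the $\phi$-array are algebraically independent over $\mathbb Q$, and so are those of the $\psi$-array;*
- *$\mathcal E$ holds at every $v$.*

*Then $\mathcal E$ holds for an adapted pair over some base field.*

*Proof.* Color the sub-boxes of a given shape by which members of a finite list of polynomials vanish on them. The product Ramsey theorem (Graham, Rothschild, and Spencer 1990) gives arbitrarily large monochromatic boxes. By first-order compactness, there are arrays indexed by $\mathbb Q^I$ with the same three properties, whose polynomial relations are invariant under order-preserving relabeling of each coordinate.

For $S\subseteq I$, take the entries whose labels are at most 0 on $S$ and negative elsewhere. Let $\Omega_S$ be the algebraic closure of the field they generate. For nonempty $S$, let $\Omega_{<S}$ be generated by the $\Omega_{S'}$ with $S'\subsetneq S$. We need two facts.

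*(A) Elements of $\Omega_S$ that are algebraically independent over $\Omega_{<S}$ remain so over the field generated by all $\Omega_{S'}$ with $S'\not\supseteq S$.*

It suffices to check this for array entries. A relation involves finitely many labels. In every coordinate outside $S$, move the label 0 to a negative number above all negative labels in use. This fixes the entries that generate $\Omega_S$ and moves those of $\Omega_{S'}$ into $\Omega_{S'\cap S}$. It preserves the relation and the nonvanishing of its coefficients.

*(B) For $S=F_i$, the entries of $\phi_i(0)$ are algebraically independent over $\Omega_{<S}$, and so are those of $\psi_i(0)$.*

Suppose the $d$ entries of $\phi_i(0)$ are dependent over finitely many generators of $\Omega_{<S}$. Replace the label 0 by each of $1,\dots,n$, separately in each coordinate of $S$. This gives $n^{|S|}$ copies of the factor but only $O(n^{|S|-1})$ copies of the generators. The copies of the factor then have transcendence degree at most $(d-1)n^{|S|}+O(n^{|S|-1})$. For large $n$ this contradicts their independence. The same argument applies to $\psi_i(0)$.

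For $S=F_i$, choose a set $\zeta_S$ that completes each of $\phi_i(0)$ and $\psi_i(0)$ to a transcendence basis of $\Omega_S$ over $\Omega_{<S}$. Such a set exists because, in characteristic zero, algebraic independence is linear independence of differentials. Sufficiently general rational linear combinations of the entries of the two factors complete each factor to a basis of the joint span of differentials, and we then extend further. For every other nonempty $S$, let $\zeta_S$ be any transcendence basis of $\Omega_S$ over $\Omega_{<S}$.

Let $\Bbbk$ be the algebraic closure of the field generated by $\Omega_\emptyset$ and all $\zeta_S$. Applying (A) in order of increasing $|S|$ shows that $\phi(0)$ and $\psi(0)$ are each generic over $\Bbbk$. The field $\Omega_{F_j}$ contains the factors of both collections on ${\downarrow}j$. Its elements are algebraic over $\Bbbk$ together with the factors of either collection on ${\downarrow}j$. Hence the pair is adapted. ∎

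*Proof of Proposition 3.* We work in the field of rational functions over $\mathbb Q$ of the free model parameters. Let $\mathbb K$ be the subfield generated by the entries of $Q[T]$.

For $V\in T$ and an instantiation $\mathbf v$, let $\phi_V(\mathbf v)$ be the CPT of $V$ at $\mathbf v$, multiplied by the priors of the hidden variables whose first child in $T$ is $V$. This is a factor over the hidden parents of $V$, indexed by the states of $\mathrm{fa}(V)$. The entries of these factors are algebraically independent if we omit at least one state of every observed variable. For each component $C$ of a prefix $P$, we have $\Phi^P_C(\mathbf v)=Q[C](\mathbf v)$. This lies in $\mathbb K$ by (F2) and (F3).

Let $\mathbf w$ instantiate $\mathbf V\setminus X$. Define $s(x_1,x_2,\mathbf w)$ like $\Phi_T$, but use $X=x_1$ in the factor of $X$ and $X=x_2$ in the factors of its children. Then
$$Q[T\setminus X](x_2,\mathbf w)=\sum_{x_1}s(x_1,x_2,\mathbf w).$$
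The terms with $x_1=x_2$ lie in $\mathbb K$. Call $(x_1,x_2,\mathbf w)$ a *cell* if $x_1\ne x_2$. Suppose the proposition fails. Then there are observed cardinalities, with arbitrarily large minimum, for which $s\notin\mathbb K$ at some cell.

*Step 1: disagreement on a large box.* Permutations of the observed states preserve $\mathbb K$ and act transitively on cells. So the values of $s$ at cells are all transcendental over $\mathbb K$, or all algebraic and outside $\mathbb K$. In the first case, an embedding over $\mathbb K$ onto an independent copy moves all of them. In the second case, a random element of the Galois group of their normal closure moves each with probability at least $1/2$. Either way, some embedding $\sigma$ of the parameter field fixes $\mathbb K$ and moves $s$ on at least half of the cells. Put $\psi=\sigma\phi$.

Choose at random two disjoint sets of $n$ states of $X$, and $n$ states of every other variable, where all cardinalities exceed $2n$. For some choice, $\sigma$ moves $s$ on at least half of the resulting box of cells. By Erdős (1964), a subset of $[n]^r$ of density at least $1/2$ contains a box whose side tends to infinity with $n$. So $\sigma$ moves $s$ everywhere on arbitrarily large boxes.

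*Step 2: extraction.* Let $O$ consist of the nodes of $T$ other than $X$ and its children. Take two copies of $T$ that share $O$. In the families of copy $c$, replace $X$ by a coordinate $X_c$. Apply Lemma 3, where $\mathcal E$ contains the equalities of Definition 5 for both copies and the inequation $s(\phi)\ne s(\psi)$.

We obtain matched pairs $(\phi^{(1)},\psi^{(1)})$ and $(\phi^{(2)},\psi^{(2)})$ that agree on $O$. Since $K_X\setminus X\subseteq O$, the inequation reads
$$\Phi^{(1)}_{K_X}\cdot\Phi^{(2)}_{T\setminus K_X}\ne\Psi^{(1)}_{K_X}\cdot\Psi^{(2)}_{T\setminus K_X}.\tag{6}$$

*Step 3: contradiction.* Write $a_c=\phi_X^{(c)}$ and $\Phi^{(c)}_{K_X}=\Gamma a_c$. By Proposition 1(b), $\Psi^{(c)}_{K_X}=\Lambda_ca_c$. The linear maps $\Gamma,\Lambda_1,\Lambda_2$ have coefficients in $\mathbb F(O)$.

Identify the two copies by a field isomorphism that fixes $\mathbb F(O)$ and sends $\phi^{(2)}$ to $\phi^{(1)}$. The set $O$ is closed downward and contains all nodes before $X$. By hypothesis it contains $\partial K_X$. Proposition 2 therefore gives $\Lambda_1=\Lambda_2=:\Lambda$.

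The second pair is matched, so
$$\Gamma a_2\cdot\Phi^{(2)}_{T\setminus K_X}=\Lambda a_2\cdot\Psi^{(2)}_{T\setminus K_X}.$$
By (1), both sides are linear forms in $a_2$ whose coefficients do not depend on $a_2$. The equality thus remains true when $a_2$ is replaced by $a_1$. This contradicts (6). ∎

### Proof of Theorem 1

Start with $T=\mathbf V$ and repeatedly remove the last variable $X$ of $T\setminus\mathbf D$. If $X$ has no child in $T$, use (F2). Otherwise all its children in $T$ lie in $\mathbf D$. An observed parent of a node in $\mathbf D$ belongs to $\mathbf D\cup\mathbf X$, so $X\in\mathbf X$.

If $X\in K_W$ for some $W\succ X$ in $T$, there is an extended bow of type 1. If a child of $X$ in $T$ is adjacent to $K_X$, there is one of type 2. Both are excluded, so Proposition 3 applies. Under the last condition of the theorem, $K_X=\{X\}$ at every such step, and no common base is needed.

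Let $N$ be the largest of the finitely many thresholds. Then $Q[\mathbf D]$ is a rational function of $\Pr(\mathbf V)$, and by (F1) so is the effect. Write it as $g/h$, where $h(\Pr(\mathbf V))$ is a nonzero polynomial in the parameters. Clearing the denominator gives an identity that holds in every model. The zero set of a nonzero polynomial has measure zero. ∎

### Proof of Theorem 2

We construct a direction in parameter space, rational in the parameters, that preserves the normalization of the CPTs. Along it, $\Pr(\mathbf V)$ has derivative zero, while the derivative of the effect is not identically zero. This suffices. Near almost every model, the map to $\Pr(\mathbf V)$ has constant rank, so its fiber is a manifold tangent to this direction. The effect then takes an interval of values on the fiber.

Write the bidirected path as $X=V_0,V_1,\dots,V_p=W$. Let $U_r$ be a hidden parent of $V_{r-1}$ and $V_r$, for $1\le r\le p$. Give every other hidden variable $q$ states. For $r<p$, let $s_r$ range over the instantiations of the other hidden parents of $V_r$. We let the $s_r$ vary independently, even when two nodes share such a parent.

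Both cases use the same specialization to show that a derivative is nonzero. Choose a shortest directed path in $\mathbf D$ from $W$ to $\mathbf Y$. Designate one state of each node on it, using the state in $\mathbf y$ at the last node. Call the designated state of $W$ $w_1$. Let each later node on this path take its designated state exactly when its predecessor does. None of these later nodes lies on the bidirected path, whose nodes other than $W$ are ancestors of $W$. We call this the *copying specialization*.

**Type 1.** Every $V_r$ with $r<p$ is a parent of $W$. By shortening the path, we may assume that $V_1,\dots,V_p\in\mathbf D$. Fix an instantiation $\mathbf p^\star$ of the observed parents of $W$ that is compatible with $\mathbf x$ and $\mathbf y$. It fixes the families of $V_0,\dots,V_{p-1}$.

For $s=(s_0,\dots,s_{p-1})$, multiply the CPT entries of these nodes at $\mathbf p^\star$ and $s$ by the priors of $U_1,\dots,U_p$, and sum out $U_1,\dots,U_{p-1}$. This gives a vector $g_s$ indexed by $U_p$. For $s'=(s_1,\dots,s_{p-1})$, define $\widehat g_{s'}$ in the same way but without the entry of $X$.

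Choose the cardinality of $U_r$ to be a power of $q$ large enough that its states include all strings $(t_0,s_1,\dots,s_{r-1})$. Here $t_0$ is a value of $s_0$ or an extra symbol $*$. The vectors $g_s$ and $\widehat g_{s'}$ are then generically linearly independent. To see this, take uniform priors, let the entry of $X$ indicate $U_1=(s_0)$, and let the entry of $V_r$ indicate that $U_{r+1}$ is the string $U_r$ with $s_r$ appended. Each $g_s$ is then supported on the string $s$. Among all these vectors, only $\widehat g_{s'}$ is nonzero at $(*,s')$.

Hence there is a vector $\eta$, rational in these entries and priors, with
$$\eta\cdot g_s=0\quad\text{and}\quad\eta\cdot\widehat g_{s'}=1\qquad\text{for all }s,s'.$$
Perturb the CPT of $W$ at $\mathbf p^\star$ by $\eta(u_p)$ at state $w_1$ and by $-\eta(u_p)$ at one other state. This preserves normalization. The derivative of each $\Pr(\mathbf v)$ is a linear combination of the numbers $\eta\cdot g_s$, so it is zero.

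Now apply the copying specialization, and make all remaining observed nodes off the bidirected path uniform. This does not affect $\eta$. The derivative of the effect becomes a positive constant times an average of the numbers $\eta\cdot\widehat g_{s'}=1$. It is therefore nonzero.

**Type 2.** Give $U_p$ exactly $q$ states. For $1\le r<p$, let the states of $U_r$ be the pairs $(s_r,u_{r+1})$. All cardinalities are powers of $q$.

An instantiation $\mathbf p$ of the observed parents of $X$ fixes the families of $V_1,\dots,V_{p-1}$. Multiply their CPT entries by the priors of $U_1,\dots,U_p$, and sum out $U_2,\dots,U_{p-1}$. This gives a square matrix $M_{\mathbf p}$ with rows $u_1$ and columns $(s_1,\dots,s_{p-1},u_p)$. For $p=1$, it is the diagonal matrix of the prior of $U_1$. The matrix is generically invertible, as we see by letting the entry of $V_r$ indicate $u_r=(s_r,u_{r+1})$.

Let $x$ be the state of $X$ in $\mathbf x$. Since $X$ has more states than parent instantiations, there are rational functions $c(x')$ of its CPT such that
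$$c(x)=1\quad\text{and}\quad\sum_{x'}c(x')\,\theta_{x'|\mathbf p,s_0,u_1}=0\qquad\text{for all }\mathbf p,s_0,u_1.$$
Let $A$ be the $q\times q$ matrix whose rows all equal $(1,-1,0,\dots,0)$. View the entries of $X$ as row vectors indexed by $u_1$, and those of $W$ as column vectors indexed by $u_p$. With $I$ the identity on $(s_1,\dots,s_{p-1})$, take the direction
$$\dot\theta_{w|x',\dots}=c(x')\,A\,\theta_{w|x',\dots},\qquad
\dot\theta_{x'|\mathbf p,s_0}=-c(x')\,\theta_{x'|\mathbf p,s_0}\,M_{\mathbf p}(I\otimes A)M_{\mathbf p}^{-1}.$$
The first change preserves normalization because $A\mathbf 1=0$. The second does so by the choice of $c$. Their contributions to every $\Pr(\mathbf v)$ cancel.

The effect does not involve the CPT of $X$, and $c(x)=1$. Its derivative is therefore a polynomial in the other parameters. Let $W$ take state $w_1$ exactly when $U_p$ takes its first state. Apply the copying specialization, and make all remaining observed nodes uniform. The derivative is then positive. ∎
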